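# Super Consistency of Deep Linear Networks Below and Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Noci et al. (2024) proved that, under μP, a two-layer linear network on whitened data obeys evolution laws that do not involve the width $N$. They left open whether the sharpness trajectory is itself width-independent. We extend their laws to every depth and data covariance, and compare finite and infinite width over all training times.

If the infinite-width network converges to a stable minimizer, the sharpness converges uniformly in time. After finitely many steps the gap is $O(N^{-1/2})$, but it does not vanish with further training. If the minimizer is unstable and nondegenerate, the loss curves separate. Our main result concerns learning rates at which no minimizer is stable. For whitened data, generic small initialization scales and any depth, the gap is eventually $O(N^{-1/2}\rho^t)$ with $\rho<1$, throughout the period-two regime. For two layers we also locate the boundary of Super Consistency without assuming a small initialization.

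## 1 Introduction

Under the maximal update parametrization (μP; Yang and Hu, 2021), a learning rate tuned on a narrow network often remains good for a much wider one. Noci et al. (2024) connect this to a property they call *Super Consistency*. The sharpness, which is the largest Hessian eigenvalue, follows nearly the same curve at all widths, and the difference does not grow during training. In their experiments the difference even shrinks near the Edge of Stability (EoS; Cohen et al., 2021).

Their main result, Theorem 5.1, treats a two-layer linear network with identity data. Three Gram quantities obey a closed recursion that does not contain $N$, and their initial values are within $O(N^{-1/2})$ of a limit. As the authors point out, this does not control the sharpness along the trajectory. A common law need not even keep trajectories together, because the initial error can grow exponentially. The later quantitative comparisons that we know of restrict the training horizon and concern the loss or the predictor.

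This paper compares the Hessians at all times, including when training never converges. The contributions are as follows.

- We give exact width-independent evolution laws at every depth and for every data covariance (Thm. 3.1).
- When the infinite-width network converges, we show that the stability of its limit decides whether finite widths follow it, apart from a marginal case (Thm. 3.2). Neither the learning rate nor the initialization has to be small.
- Beyond the EoS, we prove that the finite-width error in the sharpness decays exponentially in time, at every depth (Thm. 3.3).
- For the model of Noci et al., we obtain an explicit phase diagram. It includes a region where their latent trajectories separate (Thm. 4.1).

The main tool is a complex interpolation between widths. It turns a bound on the trajectories near one deterministic network into an $N^{-1/2}$ estimate, with no loss in time. Section 5 discusses limitations. Related work is in App. A and the proofs are in Apps. B–E.

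## 2 Background and Definitions

Consider $L\ge2$ matrices $U_1\in\mathbb R^{N\times D}$, $U_2,\dots,U_{L-1}\in\mathbb R^{N\times N}$ and $U_L\in\mathbb R^{1\times N}$, initialized with independent $\mathcal N(0,1)$ entries. The predictor and loss are
$$\hat y(x)=\frac{U_L\cdots U_1x}{\gamma\sqrt{DN^{L-1}}},\qquad \mathcal L=\tfrac12|\hat y(X)-Xw_*|^2,$$
where $w_*\ne0$ and $\Sigma=X^\top X\succ0$. Under μP, $\gamma=\gamma_0\sqrt N$ and gradient descent (GD) uses the step $\eta_0\gamma^2$. The model of Noci et al. has $L=2$, $\Sigma=I$ and $\gamma_0=1$.

**Normalization.** Choose the input basis so that $w_*=|w_*|e_1$, and set
$$\sigma=(\gamma_0\sqrt D|w_*|)^{-1/L},\qquad \eta=\eta_0\gamma_0^2\sigma^2|w_*|^2,\qquad W_\ell=\sigma U_\ell/\sqrt N .$$
Training becomes the iteration $\Psi(W)=W-\eta\nabla F(W)$, where
$$w=(W_L\cdots W_1)^\top,\qquad r=\Sigma^{1/2}(w-e_1),\qquad F=\tfrac12r^\top r .$$
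Explicitly,
$$\Psi(W)_\ell=W_\ell-\eta\,b_\ell a_{\ell-1}^\top,\qquad a_\ell=W_\ell\cdots W_1\Sigma^{1/2}r,\qquad b_\ell=(W_L\cdots W_{\ell+1})^\top. \tag{1}$$
The initial point is $\sigma Z^N$, where $Z^N$ has independent $\mathcal N(0,1/N)$ entries.

Let $J$ be the Jacobian of $r$. The normalized NTK is $\Theta=\eta JJ^\top$, and the normalized Hessian is $H=\eta\nabla^2F=\eta_0\gamma^2\nabla^2\mathcal L$. The sharpness is $\lambda=\max\operatorname{spec}H$, so the EoS is at $\lambda=2$.

**Infinite width.** These definitions apply to any bounded operators $W_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell$ between Hilbert spaces with $\mathcal H_0=\mathbb R^D$ and $\mathcal H_L=\mathbb R$. We call such a tuple a *network* and put $\|W\|=\max_\ell\|W_\ell\|_{\rm op}$. The Hessian acts on Hilbert–Schmidt directions.

Let $G_2,\dots,G_{L-1}$ be the standard free circular family on the real full Fock space $\mathcal F$ with vacuum $\Omega$. Each $G_\ell$ has norm $2$, and $\mathcal F=\mathbb R$ if $L=2$. The network $Z^\infty$ has hidden spaces $\mathcal F\otimes\mathbb R^{D+2}$ and weights
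$$Z^\infty_1e_i=\Omega\otimes e_i,\qquad Z^\infty_\ell=G_\ell\otimes I\quad(1<\ell<L),\qquad (Z_L^\infty)^\top=\Omega\otimes e_{D+1}.$$
For $N\le\infty$ we write $W^N(t)=\Psi^t(\sigma Z^N)$, and $w_N(t),F_N(t),\Theta_N(t),\lambda_N(t)$ for the associated quantities. Constants may depend on $L,D,\Sigma,\eta,\sigma$, but never on $N$ or $t$.

**Latent state.** For a nearest-neighbour walk $\omega$ on $\{0,\dots,L\}$, let $W[\omega]$ be the product that applies $W_\ell$ at each step $\ell-1\to\ell$ and $W_\ell^\top$ at each reverse step. Layers $0$ and $L$ form the *boundary*. An *excursion* is a walk of length $|\omega|\ge2$ that meets the boundary exactly at its two ends. The *latent state* $m(W)$ is the family of matrices $W[\omega]$ indexed by excursions. Their sizes do not depend on the width.

## 3 Super Consistency at Any Depth

### 3.1 Dynamics in Latent Space

**Theorem 3.1 (Evolution Laws at any depth).**

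*(a) There is a map $\Phi$ with polynomial coordinates such that $m(\Psi(W))=\Phi(m(W))$ for every network of every width. Likewise, $w$ and $JH^kJ^\top$, $k\ge0$, are width-independent polynomials in $m(W)$.*

*(b) At initialization,*
$$\varepsilon_N:=\sum_{\omega\ \rm excursion}10^{-|\omega|}\sum_{i,j}\big|(Z^N[\omega]-Z^\infty[\omega])_{ij}\big|=O_{\mathbb P}(N^{-1/2}).$$

For $L=2$ the latent state is $(w,W_1^\top W_1,W_2W_2^\top)$, which is the triple $(w,e,v)$ of Noci et al. up to scaling. For $L\ge3$ it has infinitely many coordinates, and part (b) controls them all at once.

### 3.2 Convergent Training

The next result places no condition on the transient, which may include catapults or a long stay at the EoS. Write $\lambda^{(i)}$ for the $i$-th largest Hessian eigenvalue.

**Theorem 3.2 (Stability criterion).** *Suppose that $W^\infty(t)$ converges in norm to a global minimizer whose NTK $\Theta_*$ does not have the eigenvalue $2$.*

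*(a) If $\lambda_{\max}(\Theta_*)<2$, then*
$$\sup_{t\ge0}|\lambda_N(t)-\lambda_\infty(t)|\xrightarrow{\ \mathbb P\ }0,\qquad \sup_{t\ge0}\big(|w_N(t)-w_\infty(t)|+\|\Theta_N(t)-\Theta_\infty(t)\|\big)=O_{\mathbb P}(N^{-1/2}). \tag{2}$$
*Moreover, for a deterministic $T$,*
$$\sup_{t\ge T}\max_{i\le D}|\lambda_N^{(i)}(t)-\lambda^{(i)}_\infty(t)|=O_{\mathbb P}(N^{-1/2}).$$
*With probability tending to one, $\lim_t\lambda_N(t)$ exists and differs from $\lim_t\lambda_\infty(t)$.*

*(b) If $\lambda_{\max}(\Theta_*)>2$, there is $c>0$ such that $\mathbb P(\sup_t|F_N(t)-F_\infty(t)|\ge c)\to1$.*

The rate in (2) is optimal, since $w_\infty(0)=0$ and $\sqrt N\,w_N(0)$ has a nondegenerate Gaussian limit.

### 3.3 Training Beyond the Edge of Stability

Now let $\Sigma=I$ and $\mu=\eta L$. The flattest global minimizer has sharpness $\mu$ (Mulayoff and Michaeli, 2020), so for $\mu>2$ all global minimizers are unstable. Define
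$$\phi(x)=x+\eta x^{L-1}(1-x^L).$$
The *period-two window* $\mathcal W_L$ is the set of $\mu$ for which $\phi$ has a two-cycle $0<x_-<x_+$ with $|\phi'(x_-)\phi'(x_+)|<1$. Lemma D.1 shows that
$$(2,7/3]\subset\mathcal W_L\subset(2,\infty)\quad\text{for every }L,\qquad \mathcal W_2=(2,2\sqrt5-2). \tag{3}$$

**Theorem 3.3 (Decay of finite-width effects).** *Let $\Sigma=I$ and $\mu\in(0,2)\cup\mathcal W_L$. There are $\sigma_0>0$ and $\rho\in(0,1)$, depending only on $L$ and $\mu$, with the following properties.*

*(a) If $\mu<2$, then Theorem 3.2(a) applies for every $\sigma<\sigma_0$.*

*(b) If $\mu\in\mathcal W_L$, then (2) holds for every $\sigma<\sigma_0$ outside a countable set. For these $\sigma$ there is a deterministic $T$ such that*
$$\sup_{t\ge T}\rho^{-t}|\lambda_N(t)-\lambda_\infty(t)|+\sup_{t\ge0}\rho^{-t}|w_N(t)-w_\infty(t)|=O_{\mathbb P}(N^{-1/2}).$$
*The sequence $\lambda_\infty(t)$ approaches the two-cycle with values $1-\phi'(x_-)<2<1-\phi'(x_+)$.*

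For $L=2$, the sharpness bounds in both theorems hold with $T=0$ (Lemma B.1).

**Implications for μP.** Theorem 3.3 makes no assumption on the trajectory. Small $\sigma$ means that $\gamma_0\sqrt D|w_*|$ is large, as with a large richness parameter or in high input dimension. Below the threshold, the sharpness keeps a trace of the finite width forever. Above it, with high probability, a wide finite network approaches *exactly* the same two sharpness values as the infinite one. This gives a rigorous instance of the shrinking gap that Noci et al. observed.

## 4 Case study: Two-Layer Linear Network

For the model of Noci et al. we can remove the smallness assumption. Let $L=2$, $\Sigma=I$, $D\ge2$ and $s=\eta\sigma^2=\eta_0/D$.

Call $\eta$ *exceptional* if $\eta=1$, or if $e_1^\top w_\infty(t)\in\{1,1+1/\eta\}$ for some $t$. For fixed $\sigma$, each $w_\infty(t)$ is a polynomial in $\eta$ that vanishes at $0$. Hence only countably many $\eta$ are exceptional.

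**Theorem 4.1 (Phase diagram).** *Let $\eta<\sqrt5-1$ be non-exceptional, and let $2s+\eta^2<4$. If $\eta<1$, then $W^\infty(t)$ converges to a minimizer and $v_*:=\lim_t\eta\|W_2^\infty(t)\|^2\in[\eta,1)$. If $\eta>1$, it converges to a two-cycle. Put*
$$\kappa=\begin{cases}2-s-v_*,&\eta<1,\\ (2-\eta)(2\eta-1)-s^2-s\eta(\eta-1),&\eta>1.\end{cases}$$

*(a) If $\kappa>0$, then $\sup_{t\ge0}\big(|\lambda_N(t)-\lambda_\infty(t)|+\|m_N(t)-m_\infty(t)\|\big)=O_{\mathbb P}(N^{-1/2})$.*

*(b) If $\kappa<0$, then $\mathbb P(\sup_t\|m_N(t)-m_\infty(t)\|\ge c)\to1$ for some $c>0$.*

**Implications for μP.** The numerical example of Noci et al. has $D=100$ and $w_*=(1,\dots,1)$, so $\eta=\eta_0$ and $s=\eta_0/100$. Part (a) proves Super Consistency there for all but countably many $\eta_0<\sqrt5-1$.

Part (b) applies, for example, when $\eta<1$ and $2-\eta<s<2-\eta^2/2$. A symmetry then keeps the infinite network away from an unstable direction that finite networks excite. Width-independent laws therefore do not by themselves give agreement at all times.

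## 5 Discussion & Conclusions

**On the role of oscillations.** Near a minimizer the updates are summable, so an initial error is frozen into the final weights. On a two-cycle the updates persist and contract the imbalance between layers. The weights that still depend on the width then have no effect on the predictor or the top eigenvalue.

**Limitations.** The networks are linear, have one output, and use full-batch GD. For $L\ge3$ we prove convergence of the sharpness during the first $T$ steps, but no rate for those steps. Theorem 3.2 assumes convergence of the deterministic trajectory, which we verify only in the settings of Theorems 3.3 and 4.1. The constant $\sigma_0$ is not explicit. Marginal cases, longer cycles and chaotic training remain open here.

# Appendix

## A Related works

**Scaling limits.** Chizat et al. (2022) identify the μP limit of a deep linear network as a deterministic infinite network, and $Z^\infty$ is a version of their construction. They bound the mean squared predictor error by $C_{\epsilon,t}N^{-1+\epsilon}$, with a time-dependent constant. Lauditi et al. (2026) use dynamical mean field theory to predict width-stable growth of the top NTK eigenvalue.

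**Learning rate transfer.** Hayou (2025) proves transfer for linear networks at a fixed number of steps. Wen et al. (2026) give fixed-horizon $N^{-1/2}$ bounds for the loss as a function of the learning rate. Sakai and Imaizumi (2026) allow $o(\sqrt N)$ steps when one layer is trained.

**Training beyond the Edge of Stability.** Two-cycles and the balancing they cause were studied by Chen and Bruna (2022), Ghosh et al. (2025) and Hofmann (2026). The first identity in (6) appears in Ghosh et al., who work with aligned singular vectors. MacDonald and Vidal (2026) prove local convergence to a two-cycle slightly above the threshold. Moon (2026) treats rank-one factorization up to $\eta=\sqrt5-1$, for almost every initialization in a certified region. App. E uses Moon's quadratic certificates, whose outermost member describes the convergence region of Liang and Montúfar (2025). Our infinite-width initialization lies in a null set, so we prove the convergence statements that we need. They serve as ingredients for the comparison across widths, which is the new result.

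**Techniques.** Polynomial dependence of Gaussian moments on $1/N$ is central in Chen et al. (2024). We also adapt the outlier determinant of Benaych-Georges and Nadakuditi (2011), the null-set argument of Ahn et al. (2022), and the basin argument of Singer (1978). The escape analysis uses the conservation law of Arora et al. (2018) and the alignment argument of Ji and Telgarsky (2019). The chains in Lemma B.2 are a symmetric variant of the classical realization of formal series by weighted automata.

## B Analysis of the Latent State

We also use *complex networks*. The spaces are complexified and $^\top$ remains the bilinear transpose, so polynomial identities continue to hold. A *rotation* replaces $W_\ell$ by $O_\ell W_\ell O_{\ell-1}^\top$, where $O_\ell^\top=O_\ell^{-1}$ and $O_0,O_L$ are identities. Rotations preserve $m$ and commute with $\Psi$.

We rely on the following known result.

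**Strong convergence** (Schultz, 2005; see also Bandeira et al., 2023). *Take a fixed polynomial in independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries and their transposes. Its normalized trace and operator norm converge in probability to the vacuum expectation and norm of the same polynomial in a free circular family.*

The cited theorems are applied to the symmetric and antisymmetric parts of the matrices. Matrix coefficients are allowed (van Handel, 2025, Sec. 2.4), and the vacuum expectation is a faithful trace.

### B.1 Proof of Thm. 3.1

**Part one: the laws.** Call $W[\omega]u$ a *walk vector* if $\omega$ starts on the boundary and $u$ is a fixed vector there. Length zero is allowed. The inner product of two walk vectors is a matrix element along a walk with both ends on the boundary. Cutting this walk at its boundary visits expresses it as a polynomial in $m$.

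Let $\mathcal V$ consist of the vector fields whose components are finite sums of terms $p(m)uv^\top$, with $p$ a polynomial and $u,v$ walk vectors. The product rule gives three facts:

- The gradient of a polynomial in $m$ belongs to $\mathcal V$.
- The Hilbert–Schmidt pairing of two members of $\mathcal V$ is a polynomial in $m$.
- The derivative of one member of $\mathcal V$ along another belongs to $\mathcal V$.

Since $w$ is a coordinate of $m$, both $\nabla F$ and the columns of $H^kJ^\top$ belong to $\mathcal V$. Hence $JH^kJ^\top$ is a polynomial in $m$. Substituting $W-\eta\nabla F$ into an excursion and expanding gives polynomials in inner products of walk vectors, and this defines $\Phi$. No step refers to the hidden dimensions.

**Part two: initialization.** Let $X_N$ be an entry of $Z^N[\omega]$, with $|\omega|=k$. Then $X_N=g^\top Yg'$, where $g,g'$ are columns of $Z_1^N$ or $(Z_L^N)^\top$, and $Y$ is an independent word in the middle layers. Given $Y$, the mean is $\mathbf 1_{g=g'}N^{-1}\operatorname{tr}Y$ and the variance is $O(\|Y\|^2/N)$. Thus $X_N\to X_\infty$ in probability.

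An $N\times N$ matrix with these entries satisfies $\mathbb P(\|G\|>2+u)\le e^{-Nu^2/2}$. So the convergence also holds in $L^2$. At width $N=k$, the same tail bound gives $(\mathbb E\|G\|^{2k})^{1/2k}\le4$, and Hölder's inequality gives $\mathbb EX_k^2\le16^k$.

By Wick's formula, $\mathbb EX_N$ and $\mathbb EX_N^2$ are finite sums of integer powers of $N$ with nonnegative coefficients. Since they converge, they are polynomials in $1/N$ with constant terms $X_\infty$ and $X_\infty^2$. In particular $\mathbb EX_N\ge X_\infty\ge0$. For $N\ge k$, it follows that
$$\mathbb E(X_N-X_\infty)^2\le\mathbb EX_N^2-X_\infty^2\le\frac kN\,\mathbb EX_k^2\le\frac{k16^k}{N}.$$
For $k>N$ we use $|X_N-X_\infty|\le2\cdot3^k$ on the event $\|Z^N\|\le3$, whose probability tends to one. There are at most $2^k$ excursions of length $k$, so
$$\mathbb E\big[\varepsilon_N\mathbf 1_{\|Z^N\|\le3}\big]\le\frac{2D^2}{\sqrt N}\sum_k\sqrt k\,(4/5)^k .\qquad\square$$

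### B.2 Sharpness at a fixed time

An *operator polynomial* is a block matrix over the algebra on $\bigoplus_\ell\mathcal H_\ell$ generated by the initial weights, their transposes, the layer projections and fixed matrices on the boundary. By (1), the weights at any fixed time are operator polynomials.

**Lemma B.1.** *Every operator polynomial satisfies $\|X_N\|\to\|X_\infty\|$ in probability, also when its scalar coefficients are random and converge in probability to constants. For fixed $t$, $\lambda_N(t)\to\lambda_\infty(t)$ in probability. If $L=2$, this last error is $O_{\mathbb P}(N^{-1/2})$.*

*Proof.* Replacing $X$ by $X^\top X$, assume it is symmetric. Write $X=Y+UCU^\top$, where $Y$ collects the monomials that avoid the boundary. Here $C$ is a fixed matrix, and the finitely many columns of $U$ are operator polynomials applied to boundary vectors.

Strong convergence gives $\|Y_N\|\to\|Y_\infty\|$. On the last copy of $\mathcal F$, the operator $X_\infty$ acts as $Y_\infty$, so $\|Y_\infty\|\le\|X_\infty\|$.

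For $|z|>\|Y\|$, the spectrum of $X$ is the zero set of $\det(I-CU^\top(z-Y)^{-1}U)$. Each $U^\top Y^jU$ is a polynomial in $m$ and therefore converges. Pass to almost surely convergent subsequences. The Neumann series and Hurwitz's theorem show that the eigenvalues of $X_N$ in $|z|>\|Y_\infty\|$ converge to those of $X_\infty$.

Also, $X_N-Y_N$ has bounded rank and norm, so their normalized trace moments have the same limits. Faithfulness of the trace gives $\liminf\|X_N\|\ge\|Y_\infty\|$. This proves norm convergence. Random coefficients are handled by the triangle inequality.

For the Hessian, put $\Pi\delta=(\delta_\ell a_{\ell-1},\delta_\ell^\top b_\ell)_{\ell\le L}$. We have
$$\nabla^2F[\delta,\delta]=\Big|\Sigma^{1/2}\sum_\ell(W_{\ell-1}\cdots W_1)^\top\delta_\ell^\top b_\ell\Big|^2+2\sum_{\ell<k}(\delta_k^\top b_k)^\top W_{k-1}\cdots W_{\ell+1}\,\delta_\ell a_{\ell-1}.$$
Hence $H=\Pi^\top M\Pi$ for an operator polynomial $M$. The operator $\Gamma=\Pi\Pi^\top$ is block diagonal, with blocks
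$$\begin{pmatrix}|a_{\ell-1}|^2I&b_\ell a_{\ell-1}^\top\\ a_{\ell-1}b_\ell^\top&|b_\ell|^2I\end{pmatrix},$$
so it is an operator polynomial with convergent coefficients.

The nonzero spectra of $H$ and $\Gamma^{1/2}M\Gamma^{1/2}$ agree. Moreover $\lambda\ge0$, because $F$ is convex in each layer. Thus $\lambda=\|(\Gamma^{1/2}M\Gamma^{1/2})_+\|$. Uniform polynomial approximation of the square root and the positive part proves its convergence.

For $L=2$, let $Q$ be the Gram matrix of $[W_1,W_2^\top]$. A rotation turns the initial weights into $Q^{1/2}$ followed by zero rows. These rows stay zero and contribute identical, decoupled Hessian blocks, so for $N\ge D+2$ we may keep just one. The resulting network has width $D+2$ and is within $O_{\mathbb P}(N^{-1/2})$ of $\sigma Z^\infty$. Since $\lambda\circ\Psi^t$ is locally Lipschitz, the rate follows. $\square$

### B.3 From bounded trajectories to width estimates

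**Lemma B.2 (Interpolation).** *There is a deterministic complex network $V^0=\sigma Z^\infty\oplus B$, with $B_1=0$, $B_L=0$ and $\|B\|\le20\sigma$, that has the following property. Let $S$ be a holomorphic matrix-valued function on the ball $\|W-V^0\|<c$. Suppose that $\|S\|\le M$ and that $S(W)$ depends only on $m(W)$. If $100\sigma^2\varepsilon_N<c^2$, the ball contains a network $V^1$ with $m(V^1)=m(\sigma Z^N)$, and*
$$\|S(V^1)-S(V^0)\|\le200\,\sigma^2c^{-2}M\varepsilon_N .$$

The direct sum is taken in the hidden spaces. By (1), $\Psi^t(V^0)=W^\infty(t)\oplus B$.

*Proof.* Identify a network with the symmetric operator $\sum_\ell(W_\ell+W_\ell^\top)$. Fix an excursion $\omega=(\ell_0,\dots,\ell_k)$ and basis vectors $e_i\in\mathcal H_{\ell_0}$, $e_j\in\mathcal H_{\ell_k}$. Put
$$d=\sigma^k e_j^\top(Z^N[\omega]-Z^\infty[\omega])e_i .$$
For $0<n<k$, add a new plane to $\mathcal H_{\ell_n}$. In it take $u_n=(1,\mathrm i)/\sqrt2$ and $u_n'=(1,-\mathrm i)/\sqrt2$, so that
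$$u_n^\top u_n=u_n'^\top u_n'=0,\qquad u_n^\top u_n'=1 .$$
Set $u_0'=e_i$ and $u_k=e_j$, and add to the network the chain
$$\sum_{n=1}^k\tau_n\big(u_nu_{n-1}'^\top+u_{n-1}'u_n^\top\big).$$
With $R=10\sigma$, the weights are $\tau_n=R$ for $1<n<k$ and $\tau_1=\tau_k=\zeta\sqrt{d/(2R^{k-2})}$. Here $\zeta\in\mathbb C$ is a parameter.

On hidden vectors the chain acts by $u_n\mapsto\tau_{n+1}u_{n+1}$ and $u_n'\mapsto\tau_nu_{n-1}'$. An excursion that enters it therefore contributes only if it runs straight to the other end. So the chain adds $\zeta^2d/2$ to the chosen entry and to the transposed entry of the reversed excursion. It changes nothing else in $m$.

Let $V^\zeta$ be $\sigma Z^\infty$ with one chain for every $(\omega,i,j)$. Each entry receives two equal contributions, so
$$m(V^\zeta)=m(\sigma Z^\infty)+\zeta^2\big(m(\sigma Z^N)-m(\sigma Z^\infty)\big).$$
The interior terms form $R$ times a partial isometry, plus its transpose. This gives $\|B\|\le2R$. The end terms use orthonormal hidden vectors, so their Hilbert–Schmidt norm gives $\|V^\zeta-V^0\|^2\le|\zeta|^2R^2\varepsilon_N$.

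Consequently, $S(V^\zeta)-S(V^0)$ is holomorphic and bounded by $2M$ on $|\zeta|<c/(R\sqrt{\varepsilon_N})$. It is even in $\zeta$, so it vanishes to second order at $0$. The Schwarz lemma at $\zeta=1$ proves the bound. $\square$

To apply this to eigenvalues, fix $\theta>0$ and let $J_d$ denote the first $d$ rows of $J$. If $\operatorname{spec}H$ avoids the line $\operatorname{Re}z=\theta$, let $E$ be the Riesz projection onto the spectrum to its right. Put
$$A_0=J_dEJ_d^\top,\qquad A_1=J_dHEJ_d^\top .$$

**Lemma B.3 (Outliers).** *Where defined, $A_0$ and $A_1$ are holomorphic and depend only on $m(W)$. If $W$ is real, $E$ has rank $d$ and $A_0$ is invertible, then the top $d$ eigenvalues of $H$ are those of $A_0^{-1/2}A_1A_0^{-1/2}$.*

*Proof.* The operator $H$ depends polynomially on $W$, so $E$ is holomorphic. By Runge's theorem, one fixed sequence of polynomials $p_k$ converges locally uniformly, off the line, to the indicator of $\operatorname{Re}z>\theta$. Hence $A_j=\lim_kJ_dH^jp_k(H)J_d^\top$, and Theorem 3.1 applies to each term. For the last claim, the columns of $EJ_d^\top A_0^{-1/2}$ form an orthonormal basis of the range of $E$. $\square$

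## C Proof of Thm. 3.2

**Lemma C.1.** *Let $G$ be a polynomial self-map of $\mathbb R^n$ with $\det DG\not\equiv0$. Then preimages of null sets are null. If $DG$ has an eigenvalue of modulus greater than $1$ at a fixed point, that point has a neighbourhood in which almost no orbit eventually remains.*

*Proof.* The first claim holds because $G$ is a local diffeomorphism off a null set.

For the second, split the space into unstable and centre-stable parts, with adapted norms. In a small closed ball, a difference of two orbits with $|v^{cs}|\le|v^u|$ keeps this property and grows geometrically. The closed set of points whose orbits never leave the ball therefore meets each translate of the unstable space at most once. It is null by Fubini's theorem, and so are its preimages. $\square$

**Preliminaries.** At a real minimizer, $b_1\ne0$ and $\Theta\succeq\eta|b_1|^2\Sigma\succ0$. Replacing $(W_1,W_L)$ by $(W_1/\tau,\tau W_L)$ gives a curve of minimizers on which $\lambda_{\min}(\Theta)\to\infty$ as $\tau\to\infty$. Thus, for every $z$,
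$$\det(zI-\Theta)\ \text{is a nonzero Laurent polynomial in }\tau\text{ along this curve.} \tag{4}$$
At a minimizer, $\det D\Psi=\det(I-\Theta)$. So Lemma C.1 applies to $\Psi$ at every finite width.

Let $R=2+\sup_t\|\Psi^t(V^0)\|$. For real or complex networks with $\|W\|\le R$, Taylor's theorem gives
$$r^+=(I-\Theta)r+O(|r|^2),\qquad \|W^+-W\|+\|\Theta^+-\Theta\|\le C|r|, \tag{5}$$
where $^+$ denotes the next iterate.

Given a small $\epsilon>0$, choose $T$ such that $|r|+\|\Theta-\Theta_*\|<\epsilon$ at infinite width for all $t\ge T$. At time $T$, this inequality and $\|W\|<R-1$ also hold for all trajectories started in a small complex ball around $V^0$. By Lemma B.1, they hold for $W^N$ with probability tending to one.

**Part (a).** Here $\|I-\Theta_*\|<1$. For small $\epsilon$, induction on (5) gives $|r(t)|\le\epsilon\rho^{t-T}$ along all these trajectories, for some $\rho<1$. Both $W$ and $\Theta$ move by only $O(\epsilon)$ after time $T$.

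For $t\ge T$ we then have $H=\eta J^\top J+O(\epsilon)$. Take $\theta=\lambda_{\min}(\Theta_*)/2$ and $d=D$. The identity
$$(z-\eta J^\top J)^{-1}=z^{-1}\big(I+\eta J^\top(z-\Theta)^{-1}J\big)$$
shows that the resolvent of $H$ is uniformly bounded on $\operatorname{Re}z=\theta$. It also shows that $E$ has rank $D$ and that $\eta A_0=\Theta_*+O(\epsilon)$.

Apply Lemma B.2 to $w$ and $\Theta$ at every time, and to $A_0$ and $A_1$ at every time $t\ge T$. These functions of the initial network are bounded uniformly in $t$. By Theorem 3.1 and Lemma B.3, they depend only on its latent state. Their finite-width errors are therefore at most $C\varepsilon_N$. Lemma B.3 and Weyl's inequality give the same bound for the top $D$ eigenvalues. Lemma B.1 covers the sharpness before time $T$.

It remains to compare the limits. Around each finite-width minimizer with $\lambda<2$, the same contraction makes $\Psi^\infty=\lim_t\Psi^t$ analytic on a ball. This map fixes minimizers. By (4), the analytic function $\det(\lambda_{\max}(\Theta_*)I-\Theta\circ\Psi^\infty)$ is not identically zero, so its zero set is null. Countably many such balls cover the stable minimizers. By Lemma C.1, convergence to one with sharpness exactly $\lambda_{\max}(\Theta_*)$ has probability zero.

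**Part (b).** The matrix $I-\Theta_*$ has no eigenvalue of modulus one. Split $r=r^u+r^s$ into its expanding and contracting parts. By (5), the quantity $|r^u|-|r^s|$ increases by at least $c_1|r|$ per step while $\|W\|\le R$ and $|r|+\|\Theta-\Theta_*\|\le c_1$. Here $c_1>0$ does not depend on $\epsilon$.

Suppose that $|r_N(t)|\le2\epsilon$ for all $t\ge T$. While the two conditions hold, $\sum_{t\ge T}|r_N(t)|\le4\epsilon/c_1$, so $W$ and $\Theta$ move by $O(\epsilon)$. For small $\epsilon$ the conditions therefore hold forever, and the network converges to a minimizer with $\lambda>2$. This has probability zero, by Lemma C.1 and a countable cover.

Hence, with probability tending to one, there is a time at which $|r_N|>2\epsilon$ and $|r_\infty|<\epsilon$. $\square$

## D Proof of Thm. 3.3

Throughout this section $\Sigma=I$. Put
$$\chi(x)=\eta x^{L-2}(x^L-1),\qquad \nu(x)=\eta x^{2L-2},$$
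so that $\phi=x(1-\chi)$ and $1-\phi'=L\nu+(L-1)\chi$. Subscripts $\pm$ denote values at $x_\pm$.

### D.1 The scalar map

**Lemma D.1.** *The relations (3) hold. If $\mu<2$, every orbit of $\phi$ from $(0,1]$ converges to $1$. If $\mu\in\mathcal W_L$, then:*

*(i) $x_-^L>1/2$, $\ |(1+\chi_-)(1+\chi_+)|<1$ and $|(1-\nu_-)(1-\nu_+)|<1$.*

*(ii) Every orbit from $(0,1]$ hits $1$ or converges to the cycle. Every orbit from a small punctured neighbourhood of $1$ converges to the cycle.*

*Proof.* **Parametrizing two-cycles.** Put $k=x_+/x_-$, $K=k^{L-1}$ and $\beta=(1+K)/(1+k+\dots+k^{L-1})$. Convexity gives $2/L\le\beta\le1$. The cycle equations are
$$x_+-x_-=\eta x_-^{L-1}(1-x_-^L)=\eta x_+^{L-1}(x_+^L-1).$$
They give $\chi_-=1-k$, $\chi_+=1-1/k$ and
$$x_-^L=\frac{1+K}{1+kK^2},\qquad \nu_\pm=\beta K^{\pm1},\qquad \mu=L\beta\,(x_-x_+)^{1-L}. \tag{6}$$
Conversely, each $k>1$ gives a two-cycle. The corresponding $\mu$ is continuous in $k$ and tends to $2$ as $k\downarrow1$.

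With $\vartheta=\frac12\log k$, we have $(x_-x_+)^{-L/2}=\cosh((2L-1)\vartheta)/\cosh((L-1)\vartheta)$. Convexity of $\log\cosh$ then yields
$$\mu\ge\frac{2(K+1/K)^2}{K+2+1/K}>2. \tag{7}$$
The derivatives on the cycle are
$$\phi'(x_-)=1-\frac{L\beta}K+(L-1)(k-1),\qquad -\phi'(x_+)=L\beta K-1+(L-1)(1-1/k). \tag{8}$$

**Proof of (i).** Suppose that $x_-^L\le1/2$. Then $\nu_-+\chi_-\le0$, so $\phi'(x_-)\ge1-\nu_-\ge1-1/K$. Bernoulli's inequality in (8) gives $-\phi'(x_+)\ge2K-1/K$. By (6), $K^3\ge1+2K$, so $K\ge(1+\sqrt5)/2$. The product of the two lower bounds is then at least $1$, which contradicts attraction.

Hence $kK^2<1+2K$, which implies $2<k+1/k\le K+1/K<3$. The two products in (i) equal $5-2(k+1/k)$ and $1-\beta(K+1/K)+\beta^2$. Both lie in $(-1,1)$.

**Negative Schwarzian derivative.** Write $\phi'=1+V-U$, where $V=\eta(L-1)x^j$, $U=\eta(2L-1)x^n$, $j=L-2$ and $n=2L-2$. By Descartes' rule, $\phi$ has exactly one positive critical point $x_c$.

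For $x^L\ge1/8$, comparing coefficients gives $\phi'''<0$. So the Schwarzian $\phi'''/\phi'-\frac32(\phi''/\phi')^2$ is negative there when $\phi'>0$. It is also negative when $\phi'<0$, because then
$$x^2\phi'\phi'''\le(U-V)(n^2U-j^2V)\le(nU-jV)^2=x^2\phi''^2 .$$
Compositions inherit a negative Schwarzian. We use the resulting *minimum principle*: the absolute derivative has no positive interior local minimum.

**The window.** Let $K\le8/5$, so that $x_-^L>1/2$, and put $\psi=\phi\circ\phi$. If $\phi'(x_-)\ge0$, then (8), Bernoulli's inequality and AM–GM give
$$\phi'(x_-)\le K-2/K\le0.35,\qquad |\phi'(x_+)|\le(1+K)\sqrt K-1+\log K<2.8 .$$
So the cycle is attracting.

If $\phi'(x_-)<0$, then $\psi'>0$ on $[x_-,1]$. By the mean value theorem $\psi'=1$ at an interior point, and $\psi'(1)>1$. The minimum principle forces $\psi'(x_-)<1$.

At $K=8/5$, (7) gives $\mu>7/3$, which proves the inclusions in (3). For $L=2$ we have $\mu=2(K+1/K-1)$, and the multiplier is $5-2K^2-2K^{-2}$. This identifies $\mathcal W_2$.

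**Global behaviour.** Write $1-\phi(x)=(1-x)(1-g(x))$, where $g(x)=\eta x^{L-1}(1+x+\dots+x^{L-1})$. If $\mu\le1$, all orbits in $(0,1)$ increase to $1$.

Otherwise let $\hat x<1$ solve $g(\hat x)=1$, and put $I_0=(\hat x,1)$. Orbits from $(0,\hat x]$ increase until they reach $I_0\cup\{1\}$. On $I_0$, the map $\psi$ decreases up to $x_c$ and then increases, with $\psi(\hat x)=\psi(1)=1$. If $\mu<2$, there is no positive two-cycle by (7). Then $x<\psi(x)<1$ on $I_0$, and all these orbits converge to $1$.

Now let $\mu\in\mathcal W_L$. Since $(g(x_-)-1)(g(x_+)-1)=1$, we have $1<g(x_-)<2$. Therefore $(\hat x/x_-)^{L-1}\ge1/g(x_-)>1/2$, and (i) gives $\hat x^L>1/8$. So $\psi$ has negative Schwarzian on $\bar I_0\setminus\{x_c\}$.

Let $(p,q)$ be the component containing $x_-$ of the set of points whose $\psi$-orbits stay in $I_0$ and converge to $x_-$. The map $\psi$ sends $(p,q)$ into itself and $\{p,q\}$ into itself.

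If $x_c\notin(p,q)$, then $\psi\circ\psi$ is increasing there and fixes $p$, $x_-$ and $q$. Its derivative equals $1$ somewhere on each side of $x_-$ and is smaller at $x_-$. This violates the minimum principle.

Thus $x_c\in(p,q)$, which forces $\psi(p)=\psi(q)=q$. Also $\psi'(q)\ge1$, since $q$ attracts no point of $(p,q)$. If $q<1$, the minimum principle fails on $[q,1]$ in the same way. So $(p,q)=I_0$. Points just above $1$ are mapped into $I_0$ by $\phi$, and (ii) follows. $\square$

### D.2 Coordinates near balanced rank-one networks

Pad the input and hidden spaces with zeros so that all of them equal $\ell^2$. This leaves trajectories unchanged and makes the constants below independent of $N$ and $D$. The original Hessian is an invariant block of the padded one.

Fix unit vectors $h_\ell\in\mathcal H_\ell$ with $h_0=e_1$ and $h_L=1$, and let $P_\ell=h_\ell h_{\ell-1}^\top$. Then $\Psi(xP)=\phi(x)P$. Splitting each space along $h_\ell$, write
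$$W_\ell=\begin{pmatrix}x_\ell&v_{\ell-1}^\top\\ u_\ell&B_\ell\end{pmatrix},\qquad u_\ell,v_\ell\in h_\ell^\perp .$$
The *slice* is the subspace on which $u_\ell+v_\ell=0$ for $0<\ell<L$. Its coordinates are the mean $x$ of the $x_\ell$, together with
$$\Delta=(\xi,v_0,B),\qquad \xi=\big((x_\ell-x)_\ell,(u_\ell-v_\ell)_{0<\ell<L}\big).$$
We let $|\Delta|$ be the largest of the norms of its three components.

The rotations $O_\ell=\exp(y_\ell h_\ell^\top-h_\ell y_\ell^\top)$, with $y_\ell\perp h_\ell$, add $y_\ell$ to both $u_\ell$ and $v_\ell$ to first order at $P$. By the implicit function theorem, there is a holomorphic map $\pi$ that rotates each network near $P$ into the slice and fixes the slice. It preserves real networks. Extend it by $\pi(W)=x\pi(W/x)$ to a cone around $P$, where it is uniformly Lipschitz. Orbits of $\hat\Psi=\pi\circ\Psi$ are rotated copies of orbits of $\Psi$.

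Up to terms of third order in $W-xP$,
$$F=\tfrac12\Big(\prod_\ell x_\ell-1\Big)^2+(x^L-1)x^{L-2}\sum_{0<\ell<L}u_\ell^\top v_\ell+\tfrac12x^{2L-2}v_0^\top v_0 .$$
So $H(xP)$ has the following eigenvalues.

| Direction | $P$ | $\xi$ | $v_0$ | $B$ | rotations |
|---|---|---|---|---|---|
| Eigenvalue | $1-\phi'(x)$ | $-\chi$ | $\nu$ | $0$ | $\chi$ |

If $x^L>1/2$, then $1-\phi'=\nu+(L-1)(\nu+\chi)>\nu>|\chi|$. The first eigenvalue is then the largest, and it is simple and isolated.

Finally, (1) gives the exact identity
$$\Psi(xP+B)=\phi(x)P+B. \tag{9}$$
Differentiating in $x$ shows that $1-\phi'(x)$ remains a Hessian eigenvalue at $xP+B$.

### D.3 Capture by the cycle

**Lemma D.2.** *Let $G$ be holomorphic near $0$ in complex Banach coordinates $(n,B)$, with $G(0,B)=(0,B)$. Suppose that $A=\partial n^+/\partial n$ at $0$ has spectral radius less than $1$. Then orbits starting sufficiently near $0$ stay in any prescribed neighbourhood, and $n$ decays at a uniform geometric rate.*

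*Proof.* We have $n^+=An+O(|n|(|n|+|B|))$ and $|B^+-B|\le C|n|$. In an equivalent norm, $\|A\|<1$. So $n$ contracts near $0$, and the total change in $B$ is $O(|n(0)|)$. $\square$

For $\mu\in\mathcal W_L$, apply this to $\hat\Psi^2$ with $n=(x-x_-,\xi,v_0)$. The hypotheses follow from (9), the table and Lemma D.1(i). We obtain $\epsilon_0>0$ and $\rho<1$, depending only on $L$ and $\mu$, with the following property. If a complex network is within $\epsilon_0$ of $x_-P$, its reduced orbit $\hat W(t)=\hat\Psi^t(\pi W)$ satisfies
$$\|\hat W(t)-x_\pm P-B(t)\|\le C\rho^t . \tag{10}$$
The signs alternate, and $\sup_t\|B(t)\|$ can be made as small as we wish by decreasing $\epsilon_0$.

### D.4 Reaching the capture region

In this subsection networks are real and $D=1$, so $w$ is a scalar and $v_0$ is absent. Let $x_*=1$ if $\mu<2$, and $x_*=x_-$ if $\mu\in\mathcal W_L$. Fix $\epsilon>0$. A trajectory *arrives* if a rotation of one of its points is within $\epsilon$ of $x_*P$, or if $\mu>2$ and its residual is exactly zero at some time.

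**Lemma D.3.** *(a) All trajectories from some neighbourhood of $\{xP:0<x\le1\}$ arrive. (b) For all sufficiently small $\sigma$, the trajectory from $\sigma Z^\infty$ arrives.*

*Proof of (a).* If the $\phi$-orbit of $x$ accumulates at $x_*$, continuity gives such a neighbourhood of $xP$. By Lemma D.1 and continuity, only the case $x=1$, $\mu>2$ remains.

Use $(r,\Delta)$ as slice coordinates near $P$. Points with $r=0$ are fixed, the set $\Delta=0$ is invariant, and $\partial r^+/\partial r=1-\mu<-1$ at $P$. On a small box $|r|,|\Delta|\le\theta$ we therefore have, for some $c_1>1$,
$$c_1|r|\le|r^+|\le C|r|,\qquad |\Delta^+-\Delta|\le C|r||\Delta| .$$
An orbit starting close to $P$ with $r\ne0$ reaches $\theta/C\le|r|\le\theta$. Up to that time $\sum|r|$ is bounded by a geometric series, so $|\Delta|$ grows by a bounded factor.

The orbit thus comes as close as we wish to the compact set $\{xP:x>0,\ \theta/C\le|x^L-1|\le\theta\}$. By Lemma D.1(ii), the first case covers this set.

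*Proof of (b).* **Part one: alignment.** Fix a small $\delta>0$. We show that, for all small $\sigma$, a rotation of the trajectory reaches a slice point with $|\Delta|\le\delta x$ and $0<x\le C_\delta\sigma$.

The rescaled network $Y=W/\sigma$ starts at $Z^\infty$ and obeys
$$Y^+=Y+\eta\sigma^{L-2}\big(1-\sigma^Lw(Y)\big)\nabla w(Y).$$
For $L=2$, its limit as $\sigma\to0$ multiplies $Y_1\pm Y_2^\top$ by $1\pm\eta$. For $L\ge3$, it is an Euler scheme that converges to $\dot Y=\nabla w(Y)$ on compact intervals of existence. It suffices to show that, in the limiting dynamics, $Y/\|Y_L\|$ comes arbitrarily close to a rotation of $P$. This is clear for $L=2$.

For the flow, $w(Z^\infty)=0$ and $\nabla w(Z^\infty)\ne0$, so $w$ is positive and increasing at positive times. Differentiation gives $\frac d{dt}\|Y_L\|^2=2w$, and shows that each $Y_{\ell+1}^\top Y_{\ell+1}-Y_\ell Y_\ell^\top$ is constant. If $\|Y_L\|$ were bounded, all layers would be bounded and the flow would be global. This contradicts the first identity, so $\|Y_L\|\to\infty$.

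Put $\bar Y=Y/\|Y_L\|$. Suppose that $\bar Y_{\ell+1}^\top\bar Y_{\ell+1}=hh^\top+o(1)$ for a time-dependent unit vector $h$, as is true for $\ell=L-1$. Then $\bar Y_\ell\bar Y_\ell^\top=hh^\top+o(1)$. Hence $\bar Y_\ell=hh'^\top+o(1)$, where $h'$ is the normalization of $\bar Y_\ell^\top h$. Downward induction aligns all layers, and $w>0$ fixes the sign at the input.

**Part two: growth.** Fix a small $\bar x>0$ with $(1+2\eta)\bar x<1$, such that $x^L\le1/4$ and $|1+\chi(x)|\le1$ on $(0,\bar x]$. For $L=2$ the last condition holds because $\eta<2$.

Let $x\le\bar x$ and $|\Delta|\le2\delta x$. The second derivative of $\Psi$ is $O(x^{L-3})$ there. The linearization at $xP$ preserves the slice and, by the table, does not expand $\Delta$. Since $\pi$ is Lipschitz and fixes the slice,
$$|x^+-\phi(x)|\le Cx^{L-3}|\Delta|^2,\qquad |\Delta^+|\le|\Delta|+Cx^{L-3}|\Delta|^2,$$
with $C$ independent of $\delta$. For small $\delta$, this gives $x+\frac\eta2x^{L-1}\le x^+\le(1+2\eta)x$. Therefore $x^{L-3}\le C(1/x-1/x^+)$.

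Let $x^\circ$ be the value reached in part one. Telescoping gives $\sum_tx(t)^{L-3}\le C/x^\circ$ along the subsequent orbit. By induction,
$$|\Delta(t)|\le\delta x^\circ+C(2\delta x^\circ)^2/x^\circ\le2\delta x^\circ$$
until $x$ exceeds $\bar x$. At that time $x\in[\bar x,(1+2\eta)\bar x]$ and $|\Delta|=O(\sigma)$. Part (a) and compactness finish the proof. $\square$

### D.5 Conclusion

For general $D$, the network $\sigma Z^\infty$ splits into two summands. One consists of the input $e_1$, the output, and copies $1$, $D+1$ and $D+2$ of $\mathcal F$. It is the infinite network for $D=1$. The other has norm at most $2\sigma$ and is frozen, by (1).

Each $r_\infty(t)$ is a polynomial in $\sigma$ that is nonzero at $\sigma=0$. When $\mu>2$, we exclude the countably many roots of these polynomials. Lemma D.3 now gives, for any $\epsilon>0$ and all remaining $\sigma<\sigma_0(\epsilon,L,\mu)$, a time $T$ at which both $W^\infty(T)$ and $\Psi^T(V^0)$ are within $\epsilon$ of $x_*P$, after a real rotation.

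**Part (a).** The matrix $\Theta(P)=\operatorname{diag}(\mu,\eta,\dots,\eta)$ has spectrum in $(0,2)$. Near $P$, the constants in (5) do not depend on $D$. For small $\epsilon$, the contraction in App. C therefore shows that $W^\infty(t)$ converges to a stable minimizer.

**Part (b).** Take $\epsilon$ much smaller than $\epsilon_0$. From time $T$ on, (10) holds for every trajectory started in a small complex ball around $V^0$.

It also holds for $W^N$, with probability tending to one. To see this, choose $h_\ell=b_\ell/|b_\ell|$ at time $T$ for $0<\ell<L$. By Lemma B.1, $\|W_\ell^N(T)-x_-h_\ell h_{\ell-1}^\top\|$ converges to its infinite-width value, which is $O(\epsilon)$.

Near $x_\pm P$, apply Lemma B.3 with $d=1$ and with $\theta$ in the gap below the top eigenvalue. Here $A_0\ne0$, because $\nabla(e_1^\top w)=x^{L-1}P$ at $xP$. So the isolated eigenvalue $\Lambda=A_1/A_0$ is holomorphic and depends only on the latent state. For real networks it is the sharpness. This is also true before padding, since the unpadded Hessian block contains $\nabla(e_1^\top w)$.

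By (9) and (10), the functions
$$\Lambda-\big(1-\phi'(x_\pm)\big)\qquad\text{and}\qquad w-x_\pm^Le_1,$$
evaluated on the reduced orbit at time $t\ge T$, are bounded by $C\rho^t$ on the whole complex ball. Lemma B.2, with $M=C\rho^t$, bounds their finite-width errors by $C\rho^t\varepsilon_N$.

The same lemma, with constant $M$, handles $\Theta$ at all times and $w$ before time $T$. Lemma B.1 handles the sharpness before time $T$. Finally, $\phi'(x_+)<\phi'(1)<-1$, so attraction forces $|\phi'(x_-)|<1$. The two limiting sharpness values therefore lie on opposite sides of $2$. $\square$

## E Proof of Thm. 4.1

Multiply the weights by $\sqrt\eta$, and write $W_1=[a,C]$ and $W_2=b^\top$. In this section, $r=a^\top b-\eta$ and $u=C^\top b$ denote the two parts of the rescaled residual. GD reads
$$a^+=a-rb,\qquad C^+=C-bu^\top,\qquad b^+=b-ra-Cu. \tag{11}$$

### E.1 The infinite-width trajectory

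At infinite width $C$ is constant, with $C^\top C=sI$ and $C^\top a=C^\top b=0$. Also $|a|=|b|$. Put $p=|a+b|^2/2$, $q=|a-b|^2/2$ and $S=p+q$. Then $p_0=q_0=s$, $r=(p-q)/2-\eta$ and
$$p^+=(1-r)^2p,\qquad q^+=(1+r)^2q,\qquad r^+=r\big(1-S+r(r+\eta)\big). \tag{12}$$
Since $\eta$ is not exceptional, $r_t\ne0$ and $p_t>0$ for all $t$.

Following Moon (2026), let $I_\delta=\delta S-\delta^2\eta r-4$. Expanding (12) gives
$$I_\delta^+=(1+\delta\eta r+r^2)I_\delta-(\delta-1)(4-\delta^2\eta^2)r^2. \tag{13}$$
For $1\le\delta<2/\eta$, the set $\{I_\delta\le0\}$ is therefore invariant. The set $\{p,q\ge0,\ I_1\le0\}$ is compact, and initially $I_1=2s+\eta^2-4<0$. So the orbit has a compact invariant limit set $\mathcal K$.

Let $\delta_*>1$ be the supremum of those $\delta<2/\eta$ for which $I_\delta\le0$ at some time. Then $I_{\delta_*}\le0$ on $\mathcal K$.

**Case $\delta_*<2/\eta$.** Maximality gives $I_{\delta_*}=0$ on $\mathcal K$, and then (13) gives $r=0$ on $\mathcal K$. Thus $r\to0$ and $S\to S_*=4/\delta_*>2\eta$. Since $r_t\ne0$, (12) requires $S_*\le2$. In particular $\eta<1$.

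Suppose that $S_*=2$, and put $\zeta=pq-(1-\eta^2)$. Since $S^2=4(r+\eta)^2+4pq$, we have $\zeta_t\to0$. The identity $(pq)^+=(1-r^2)^2pq$ then gives $\zeta_t\asymp\sum_{k\ge t}r_k^2$ for large $t$. As $r_{t+1}/r_t\to-1$, it follows that $r_t^2=o(\zeta_t)$ and $\zeta_{t+1}\sim\zeta_t$. Substituting into (12),
$$-r_{t+1}/r_t=1+\eta r_t+\zeta_t+o(\zeta_t),\qquad r_t+r_{t+1}=o(\zeta_t).$$
Hence $r_{t+2}/r_t=1+2\zeta_t+o(\zeta_t)>1$ for large $t$, which contradicts $r\to0$. So $S_*<2$, the residual decays geometrically, and the weights converge.

**Case $\delta_*=2/\eta$.** Since $I_{2/\eta}=4q/\eta$, we have $q\to0$. On $\mathcal K$, $I_\delta=(2-\delta\eta)(\delta r-2)$ is nonpositive for some $\delta\in(1,2/\eta)$. So $r<2$ there.

We claim that $\mathcal K$ contains a point with $0<p\le2\eta$. If $\mathcal K$ contains the origin, this holds because a small positive $p$ grows by a bounded factor larger than one. Each approach to the origin is then followed by a visit to a fixed compact interval of small positive values. Otherwise, take the point of $\mathcal K$ with the least $p$. If it had $p>2\eta$, then $0<r<2$ and $p^+<p$, which is impossible.

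Thus the network $(a,b)/\sqrt\eta$ accumulates, up to rotation, at some $xP$ with $0<x\le1$. Lemma D.3(a) applies to it. If $\eta<1$, (5) gives convergence to a minimizer with $S_*=2\eta$. If $\eta>1$, (10) gives convergence to the two-cycle. No rotation is needed in the limit, because $a+b$ stays on a fixed line and eventually $1-r>0$.

For $\eta<1$, both cases give $v_*=S_*/2\in[\eta,1)$.

### E.2 Transverse stability

If $\eta<1$, the limiting NTK is $\operatorname{diag}(2v_*,v_*+s,\dots,v_*+s)$. It is stable for $\kappa>0$. It satisfies the hypothesis of Theorem 3.2(b) for $\kappa<0$.

Let $\eta>1$. On the cycle $a=b$, and the values $v_\pm=|b|^2$ satisfy $v_-v_+=1$ and $v_-+v_+=1+\eta$. Therefore
$$r_-+r_+=r_-r_+=1-\eta,\qquad (1-r_\pm)(1-v_\pm)=-r_\pm .$$
The functions $n=(p-2v_-,\,a-b,\,u)$ have independent differentials, and $\Psi^2$ is the identity where they vanish.

Linearize (11) along the cycle. The coordinate $p$ has the attracting multiplier $\phi'(x_-)\phi'(x_+)$. The part of $a-b$ orthogonal to the range of $C$ has multiplier $(1+r_-)(1+r_+)=3-2\eta\in(0,1)$. With $y=C^\top(a-b)$, the remaining coordinates obey
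$$\begin{pmatrix}u\\y\end{pmatrix}^+=\begin{pmatrix}-r_\pm-s&-r_\pm\\ s&1+r_\pm\end{pmatrix}\begin{pmatrix}u\\y\end{pmatrix}. \tag{14}$$
The product of these two matrices has trace $\tau=4+s^2-3\eta$ and determinant $1-\kappa$. Moreover,
$$1-\tau+(1-\kappa)=(2+s)\eta(\eta-1)>0,\qquad 1+\tau+(1-\kappa)=2(2-\eta)^2+2s^2+s\eta(\eta-1)>0 .$$
Its spectral radius is therefore less than $1$ if $\kappa>0$, and greater than $1$ if $\kappa<0$.

### E.3 Conclusion

**Part (a).** Use (5) when $\eta<1$ and Lemma D.2 when $\eta>1$. In both cases the maps $\Psi^t$ are uniformly bounded on a complex ball around $\sigma Z^\infty$. By Cauchy's estimates, they are uniformly Lipschitz on a smaller ball. The width-$(D+2)$ coupling in Lemma B.1 then keeps the weights within $O_{\mathbb P}(N^{-1/2})$ at all times. Both $m$ and $\lambda$ are Lipschitz on bounded sets, which proves (a).

**Part (b).** For $\eta<1$, apply Theorem 3.2(b).

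For $\eta>1$, use the Gram matrix $Q$ of $[a,C,b]$ as the latent state. By (11), $\Phi(Q)=(I-R)Q(I-R)$, where $R$ is the symmetric matrix whose off-diagonal block is the residual. At $Q=0$ the eigenvalues of $R$ are $0$ and $\pm\eta$, so $D\Phi(0)$ is invertible.

The coordinates $u$ and $y$ are linear in $Q$, and their linearized update is again (14). Hence the cycle is a fixed point of $\Phi^2$ with an expanding eigenvalue. By Lemma C.1, it has a neighbourhood, independent of $N$, in which almost no orbit eventually remains. For $N\ge D+1$ the initial Gram matrix has a density. So the finite-width orbit almost surely lies outside this neighbourhood infinitely often, while the infinite-width orbit converges to the cycle. $\square$
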